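\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\BAdam}{\mathsf{BAdam}}
\newcommand{\BProbe}{\mathsf{BProbe}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{BProbe: A Backpropagation Efficient Method for Computing Block-Epochs of Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a network with $D$ modules, one block-epoch of $\BAdam$ takes $K$ Adam steps on each module in turn and spends $KD(D+1)/2$ unit-backward-passes. This work asks whether the quadratic dependence on depth is necessary when all steps use the same data. We show that the count is exactly optimal if the block-epoch must be reproduced without error. We then present $\BProbe$, a randomized method that reproduces it to relative error $\varepsilon$ with $\widetilde{\calO}(D(1+h^2/\varepsilon^2))$ unit passes, independently of $K$. Here $h$ is the normalized learning rate of one block visit. The result assumes a Lipschitz Hessian and that $h\log D$ is small; for SGD's update rule on convex losses, a variant needs only the usual blockwise step size bound in place of the latter condition. A lower bound of $\Omega(D\min\{D,h^2/\varepsilon^2\})$ shows that the cost is optimal up to logarithmic factors. Finally, both randomness and smoothness of the Hessian are necessary: without either one, $\Omega(D^2)$ passes are needed even when $\varepsilon/h$ is a constant.
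\end{abstract}

\section{Introduction}

Backpropagation (BP) returns the gradients of all $D$ modules of a network for the price of one forward and one backward pass through each. This \emph{cheap gradient principle} \cite{baur,griewank} makes the cost of a simultaneous update linear in the depth. Block coordinate descent (BCD) updates the modules one after another. It needs every block gradient at a different point, so the principle does not apply.

\textbf{Backgrounds.} Luo, Yu, and Li \cite{badam} introduced $\BAdam$, a BCD method for finetuning large language models. In one block-epoch, it visits each module once and performs $K$ Adam steps there, starting from zero optimizer states. They measure BP time in \emph{unit-backward-passes}, that is, backward passes through a single module. A step on module $i$ needs $D-i+1$ of them, so a block-epoch needs
\begin{equation}\label{eq:count}
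\frac{KD(D+1)}{2}.
\end{equation}
If every step draws a new batch, there is little work to share between steps. The convergence theorem of \cite{badam}, however, concerns the deterministic case, where all $KD$ gradients belong to one loss and are taken at nearby points. Layerwise sweeps on a fixed batch are also studied in \cite{zhu}.

This leads to our question: \emph{is there a cheap gradient principle for a whole block-epoch?} We are not aware of an earlier general improvement on \eqref{eq:count}, or of an earlier lower bound.

\textbf{Main results.} Let $\alpha$ be the learning rate, $\lambda$ the stability constant in Adam's denominator, and $L$ the smoothness constant of the loss. Put $h=\alpha KL/\lambda$. Our contributions are as follows.

\begin{enumerate}[label=(C.\arabic*),topsep=2pt,itemsep=2pt]
\item We propose $\BProbe$, which computes the outcome of a block-epoch to relative error $\varepsilon$ from $\widetilde{\calO}(1+h^2/\varepsilon^2)$ full gradients, for every block order and every $K$; see Theorem~\ref{thm:informal} for the conditions. For fixed $\varepsilon/h$, the number of unit passes is therefore \emph{nearly linear in the depth}. A damped variant for SGD's update rule allows larger learning rates and covers the classical Gauss--Seidel sweep; see Theorem~\ref{thm:informal-sgd}.

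\item We prove that every method needs $\Omega(D\min\{D,h^2/\varepsilon^2\})$ unit passes, even on convex quadratic losses; see Theorem~\ref{thm:lower}. We also show that $\BProbe$ cannot do without inexactness, randomness, or smoothness of the Hessian; see Theorem~\ref{thm:ablation}. In particular, \eqref{eq:count} is the exact complexity of computing a block-epoch without error.
\end{enumerate}

Table~\ref{tab:summary} collects these results.

\begin{table}[t]
\centering
\begin{tabular}{cccl}
\toprule
\textbf{Error allowed} & \textbf{Randomized} & \textbf{Lipschitz Hessian} & \textbf{Unit passes}\\
\midrule
no & no & yes & exactly $KD(D+1)/2$ backward\\
yes & no & yes & $\Omega(D^2)$\\
yes & yes & no & $\Omega(D^2)$ if $K\ge2$\\
yes & yes & yes & $\widetilde\Theta(Dh^2/\varepsilon^2)$, attained by $\BProbe$\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of one block-epoch. In the last three rows, $h/\sqrt D\le\varepsilon\le ch$ for a small absolute constant $c$. The last row is under the conditions of Theorem~\ref{thm:informal}.}
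\label{tab:summary}
\end{table}

\section{The BProbe Method}

A \emph{network} consists of a fixed input $z_0$ and continuously differentiable modules $z_i=\varphi_i(z_{i-1},\theta_i)$, $i=1,\dots,D$. The last module outputs the scalar loss $z_D=\calL(\theta)$, where $\theta=(\theta_1,\dots,\theta_D)\in\R^d$. A unit-forward-pass returns $\varphi_i(z,\theta_i)$. A unit-backward-pass returns the gradient of $\ip{u}{\varphi_i(z,\theta_i)}$ with respect to $(z,\theta_i)$. The caller chooses $i,z,\theta_i,u$ freely, and we call both operations \emph{unit passes}. One full gradient costs $2D$ unit passes.

A block-epoch starts at $\theta^0$, visits the blocks in an order $\pi$, and ends at $\theta^1$. Let $g_k$ be the gradient of the active block just before step $k$ of its visit. Step $k$ of $\BAdam$ is, coordinatewise,
\begin{equation}\label{eq:adam}
-\frac{\alpha\hat m_k}{\sqrt{\hat v_k}+\lambda},\qquad
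\hat m_k=\sum_{j\le k}c_{kj}(\beta_1)g_j,\quad
\hat v_k=\sum_{j\le k}c_{kj}(\beta_2)g_j^2,\quad
c_{kj}(\beta)=\frac{\beta^{k-j}}{\sum_{l=0}^{k-1}\beta^l},
\end{equation}
where $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, and $\lambda>0$. We write $\eta=\alpha K/\lambda$, so that $h=\eta L$. The variant with SGD's update rule, called BSGD in \cite{badam}, takes the step $-(\eta/K)g_k$.

A \emph{simulator} knows the dimensions, $\theta^0$, $\pi$, the hyperparameters, and the smoothness constants. It accesses the network only through adaptively chosen unit passes. Real arithmetic is free, and its cost is the worst-case number of passes. It is \emph{$\varepsilon$-accurate} on a class of networks if, on each of them, its output satisfies
\[
\|\hat\theta-\theta^1\|\le\varepsilon\|\theta^1-\theta^0\|\quad\text{with probability at least }2/3.
\]

\subsection{Algorithm Description and Complexity Result}\label{sec:algorithm}

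The method is displayed in Algorithm~\ref{alg}. It uses only full gradients, so we may number the blocks in the order of their visits.

\textbf{The block-epoch as a fixed point.} Index the $KD$ steps by $a=(i,k)$ in lexicographic order, and let $P_a=P_i$ be the orthogonal projection onto block $i$. A \emph{path} is an array $\Delta=(\Delta_a)$ with $\Delta_a$ in the range of $P_a$. Define
\[
S_a\Delta=\sum_{b<a}\Delta_b,\qquad x_a=\theta^0+S_a\Delta,\qquad \|\Delta\|_K^2=K\sum_a\|\Delta_a\|^2 .
\]
The block gradients along the path are $\Phi(\Delta)_a=P_a\nabla\calL(x_a)$. Let $\calA$ turn an array of block gradients into the steps \eqref{eq:adam}. The entry $\calA(\Phi(\Delta))_a$ depends only on the $\Delta_b$ with $b<a$. Hence the true path $\Delta^*$ of $\BAdam$ is the unique solution of $\Delta=\calA(\Phi(\Delta))$. We solve this equation by iteration. The difficulty is that a single exact evaluation of $\Phi$ already costs \eqref{eq:count}.

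\textbf{Linearization at a few anchors.} Fix a resolution $s\in\mathbb N$ and a path $\Delta\ne0$. Give step $a$ the time $K\sum_{b<a}\|\Delta_b\|^2/\|\Delta\|_K^2\in[0,1]$. For $j=0,\dots,s$, cut $[0,1]$ into $2^j$ equal half-open intervals, closing the last one. The steps whose times fall in one such interval, if there are any, form a \emph{cell of generation $j$}. Cells are nested intervals of steps. The \emph{anchor} of a cell $C$ is $x_C=x_{\min C}$, and $C(a)$ denotes the cell of generation $s$ that contains $a$.

Put $M_C=\nabla^2\calL(\theta^0)$ for the cell of generation $0$. For any other cell $C$, with parent $C'$, put $M_C=\nabla^2\calL(x_C)-\nabla^2\calL(x_{C'})$. Taylor expansion at $x_{C(a)}$ gives
\begin{equation}\label{eq:taylor}
\Phi(\Delta)_a=P_a\nabla\calL(x_{C(a)})+\sum_{C\ni a}P_aM_C\,(x_a-x_{C(a)})+P_aR_a,
\end{equation}
where the sum has one term per generation and $R_a$ is the remainder. Later generations have more cells but smaller matrices $M_C$, so each of their cells needs fewer samples.

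\textbf{Probing all steps at once.} The middle term of \eqref{eq:taylor} applies $M_C$ to a different vector for every $a$. We replace all these vectors by a single random one. Let $\ell=1+\lceil\log_2D\rceil$. For $p=1,\dots,\ell-1$, cut $\{1,\dots,2^{\ell-1}\}$ into consecutive intervals of length $2^p$. Call the left and right halves $(I,J)$ of such an interval a \emph{pair of level $p$}. A \emph{probe} consists of random scalars $(\xi_a,\zeta_a)$. To draw one, choose $p$ uniformly from $\{0,\dots,\ell-1\}$ and proceed as follows.
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item If $p\ge1$, draw an independent sign $\sigma$ for each pair $(I,J)$ of level $p$. For all $k$, set $\zeta_{i,k}=\sigma$ if $i\in I$, and $\xi_{i,k}=\ell\sigma$ if $i\in J$.
\item If $p=0$, draw $k_0$ uniformly from $\{1,\dots,K\}$ and an independent sign $\sigma_i$ for each block. Set $\zeta_{i,k_0}=K\sigma_i$, and $\xi_{i,k}=\ell\sigma_i$ for $k>k_0$.
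\end{itemize}
All other entries are zero. Finally, draw an independent sign for each cell of generation $s$, and multiply $\xi_a$ and $\zeta_a$ by the sign of $C(a)$. For $y=\sum_{b\in C}\zeta_b\Delta_b$, the mean of $\xi_ay$ is then $x_a-x_{C(a)}$ for every $a\in C$. The single product $M_Cy$ thus serves the whole cell. We evaluate it by the finite differences
\begin{equation}\label{eq:fd}
\nabla^2\calL(x)y\approx\frac{\nabla\calL(x+\tau y)-\nabla\calL(x)}{\tau},\qquad \tau=\frac{2^{-s/2}}{K(s+1)}.
\end{equation}

\begin{algorithm}[t]
\caption{$\BProbe$: computing a block-epoch from a few full gradients.}\label{alg}
\SetKwProg{Fn}{function}{}{end}
\textbf{input:} $\theta^0$, $\pi$, the hyperparameters of $\BAdam$, and the number of rounds $T$\;
\textbf{initialization:} $g\gets\nabla\calL(\theta^0)$; \ $r\gets\alpha K\|g/(|g|+\lambda)\|$; \ $\Delta\gets0$\;
\For{$t\gets1,\dots,T$}{
 $\Delta\gets$ projection of $\calA(\textsc{Estimate}(\Delta,2t))$ onto the ball $\{\|\cdot\|_K\le2r\}$\;
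}
\Return $\hat\theta=\theta^0+\sum_a\Delta_a$\;
\BlankLine
\Fn{\textnormal{\textsc{Estimate}}$(\Delta,s)$}{
 \lIf{$\Delta=0$}{\Return $(P_a\nabla\calL(\theta^0))_a$}
 build the cells of generations $0,\dots,s$; \ $\hat g_a\gets P_a\nabla\calL(x_{C(a)})$ for all $a$\;
 \For{$j\gets0,\dots,s$, each cell $C$ of generation $j$, and $2^{s-j}$ repetitions}{
  draw a new probe $(\xi,\zeta)$; \ $y\gets\sum_{b\in C}\zeta_b\Delta_b$; \ evaluate $M_Cy$ by \eqref{eq:fd}\;
  $\hat g_a\gets\hat g_a+2^{j-s}\xi_aP_aM_Cy$ for all $a\in C$\;
 }
 \Return $\hat g$\;
}
\end{algorithm}

\textbf{Complexity result.} The number $r$ in Algorithm~\ref{alg} is the distance the block-epoch would travel if all gradients were frozen at $\theta^0$. We state the guarantees informally here and give the formal statements and proofs in Appendix~\ref{app:upper}.

\begin{theorem}[informal]\label{thm:informal}
Fix $\beta_1^2<\beta_2$. Suppose that the Hessian of $\calL$ is $\rho$-Lipschitz with $\rho r\le L$, and that $h\log(2D)$ is below a constant depending only on $\beta_1,\beta_2$. Then, for every order and every $K$, $\BProbe$ is $\varepsilon$-accurate for $\BAdam$ with
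\[
\widetilde{\calO}\big(D\,(1+h^2/\varepsilon^2)\big)\quad\text{unit passes},
\]
where $\widetilde\calO$ hides logarithmic factors in $D$ and $h/\varepsilon$.
\end{theorem}

No convexity is assumed. Freezing all gradients at $\theta^0$ already gives relative error $\calO(h\log D)$, so the interesting range is $\varepsilon<h$. There the simulator must resolve the effect of updating the blocks sequentially. The gradient calls within one round do not depend on each other's answers, and $\calO(\log(2+1/\varepsilon))$ rounds replace the $KD$ sequential steps.

For SGD's update rule, damping the iteration removes the restriction on $h$. Let $\bar L\le L$ be the largest blockwise smoothness constant.

\begin{theorem}[informal]\label{thm:informal-sgd}
Suppose that $\calL$ is convex, its Hessian varies slowly enough, and $\eta\le1/\bar L$. Then a damped form of $\BProbe$ is $\varepsilon$-accurate for BSGD with $\calO\big((1+h\ell)^2\varepsilon^{-2}\log^3(2/\varepsilon)\big)$ full gradients.
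\end{theorem}

For example, let $A$ be a positive semidefinite $D\times D$ matrix with unit diagonal, and take $K=\eta=1$. One Gauss--Seidel sweep for $A\theta=b$ can then be computed to relative error $\varepsilon$ from $\widetilde\calO(\|A\|^2/\varepsilon^2)$ products with $A$, without access to its entries.

\subsection{Analysis of Memory Consumption}

A direct implementation stores $\calO(Kd)$ numbers and so gives up the memory advantage of $\BAdam$. This storage can be exchanged for stored activations. Suppose that the blocks have equal size and that Algorithm~\ref{alg} makes $Q$ gradient calls.

The algorithm combines vectors only within a block, and different blocks communicate only through scalars. Keep these $\calO(KDQ)$ scalars. For each past call, also keep the activation $z_{i-1}$ and the cotangent $u_i$ of every module. Block $i$ of a query point is determined by the scalars and by block $i$ of the earlier answers. Block $i$ of the answer is then recovered by one unit-backward-pass through module $i$. Since $\hat g$ is linear in the answers, each answer can be added in and discarded. The whole history of block $i$ can thus be replayed with at most $Q$ unit passes and $\calO(K)$ buffers of block size.

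Replaying a block whenever it is needed gives $\calO(DQ^2)$ unit passes in total. Besides $\theta^0$, the scalars, and $Q$ sets of activations and cotangents, only $\calO(Kd/D)$ numbers are stored. The memory analysis in \cite{badam} excludes activations. Under that convention, and for fixed $K$ and $\varepsilon/h$, nearly linear BP time is compatible with optimizer memory of the same order as that of $\BAdam$.

\section{Lower Bound Results}

In this section, $c>0$ is a small absolute constant. The order $\pi$ and the hyperparameters are arbitrary, subject to $0<h\le1$. All statements hold for both $\BAdam$ and BSGD. The proofs are in Appendix~\ref{app:lower}.

\subsection{Optimality of BProbe}

\begin{theorem}\label{thm:lower}
Let $D\ge32$ and $0<\varepsilon\le ch$. Every simulator that is $\varepsilon$-accurate on all networks whose loss is a convex $L$-smooth quadratic uses at least $cD\min\{D,h^2/\varepsilon^2\}$ unit passes.
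\end{theorem}

Quadratic losses have $\rho=0$. Hence Theorem~\ref{thm:informal} is tight up to logarithmic factors for $h/\sqrt D\le\varepsilon\le ch$, uniformly in $K$. So is Theorem~\ref{thm:informal-sgd} when $h\le1$ is of constant order. For smaller $\varepsilon$ and fixed $K$, running the block-epoch directly is optimal up to a constant factor.

\subsection{Ablation Study: Inexactness, Randomness, and Smoothness}

We now remove the three ingredients of $\BProbe$ in turn.

\begin{theorem}\label{thm:ablation}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},topsep=2pt,itemsep=2pt]
\item Let $\rho>0$. Suppose that a deterministic simulator returns $\theta^1$ exactly on all networks with $C^\infty$ modules, $L$-smooth loss, and $\rho$-Lipschitz Hessian. Then it uses at least $KD(D+1)/2$ unit-backward-passes, however many unit-forward-passes it makes.
\item Let $D\ge32$. A deterministic simulator that is $ch$-accurate on all networks whose loss is a convex $L$-smooth quadratic uses at least $cD^2$ unit passes.
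\item Let $D\ge32$ and $K\ge2$. A possibly randomized simulator that is $ch$-accurate on all networks with $L$-smooth loss uses at least $cD^2$ unit passes.
\end{enumerate}
\end{theorem}

Counted in full gradients, part (b) separates $\Omega(D)$ deterministic calls from polylogarithmically many randomized calls. Part (c) shows that a Lipschitz gradient, which is the smoothness assumed in \cite{badam}, does not suffice for a cheap block-epoch. Its hard distribution does not depend on $\pi$, so random reshuffling does not help.

\section{Brief Literature Review}

The cheap gradient principle \cite{baur,griewank} extends to Hessian--vector products \cite{pearlmutter}. Closest in spirit to our work is that of Martens, Sutskever, and Swersky \cite{martens}. They estimate the diagonal of a Hessian by randomized backpropagation, and give complexity-theoretic evidence that computing it exactly is expensive. Estimation of a diagonal by random signs appears in \cite{bekas}, and level-by-level probing of a dyadic partition appears in \cite{lin}. The method of \cite{amsel} recovers a prescribed sparsity pattern with a number of products proportional to the number of entries per row, which is of order $D$ or more for a triangular pattern. A block-epoch involves the full triangular part of a Hessian that changes along an unknown path. We estimate only its action on that path.

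Several of our tools are classical. Sequential computations are solved by fixed-point iteration in \cite{song}, which shortens the parallel time but still evaluates every equation. The allocation of samples across generations is multilevel Monte Carlo \cite{heinrich,giles}. Lemma~\ref{lem:chain} is a form of the Rademacher--Menshov argument. Its linear counterpart is the logarithmic bound for triangular truncation \cite{kwapien}, which was applied to cyclic BCD in \cite{sunhong}. The lower bounds use resisting oracles \cite{nemirovsky} and the conditioning of Gaussian matrices on adaptive queries, as in \cite{simchowitz}.

\section{Conclusion and Discussions on Limitations}

We have determined when a block-epoch obeys a cheap gradient principle. The count $KD(D+1)/2$ cannot be improved for exact computation. If error and randomness are allowed and the Hessian is Lipschitz, the cost becomes nearly linear in $D$ and independent of $K$, with an unavoidable factor $h^2/\varepsilon^2$.

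\textbf{Limitations.} Our results concern a fixed batch and exact real arithmetic. They are asymptotic in $D$, and we do not claim a speedup at the depths or learning rates of current language models. The lower bounds treat modules as black boxes, so special architectures may admit faster methods. We do not determine the exact logarithmic factors, or the dependence on $K$ when $0<\varepsilon<h/\sqrt D$. It also remains open whether the condition on $h\log D$ can be removed for Adam's update rule.

\begin{thebibliography}{99}\small
\bibitem{amsel} N.~Amsel, T.~Chen, F.~D.~Keles, D.~Halikias, C.~Musco, and C.~Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.
\bibitem{baur} W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22:317--330, 1983.
\bibitem{bekas} C.~Bekas, E.~Kokiopoulou, and Y.~Saad. An estimator for the diagonal of a matrix. \emph{Applied Numerical Mathematics}, 57:1214--1229, 2007.
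\bibitem{giles} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56:607--617, 2008.
\bibitem{griewank} A.~Griewank and A.~Walther. \emph{Evaluating Derivatives}. SIAM, second edition, 2008.
\bibitem{heinrich} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, pages 58--67, 2001.
\bibitem{kwapien} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 34, 1970.
\bibitem{lin} L.~Lin, J.~Lu, and L.~Ying. Fast construction of hierarchical matrix representation from matrix--vector multiplication. \emph{Journal of Computational Physics}, 230:4071--4087, 2011.
\bibitem{badam} Q.~Luo, H.~Yu, and X.~Li. BAdam: A memory efficient full parameter optimization method for large language models. In \emph{NeurIPS}, 2024. arXiv:2404.02827.
\bibitem{martens} J.~Martens, I.~Sutskever, and K.~Swersky. Estimating the Hessian by back-propagating curvature. In \emph{ICML}, 2012.
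\bibitem{nemirovsky} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{pearlmutter} B.~A.~Pearlmutter. Fast exact multiplication by the Hessian. \emph{Neural Computation}, 6:147--160, 1994.
\bibitem{simchowitz} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{song} Y.~Song, C.~Meng, R.~Liao, and S.~Ermon. Accelerating feedforward computation via parallel nonlinear equation solving. arXiv:2002.03629, 2020.
\bibitem{sunhong} R.~Sun and M.~Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. arXiv:1512.04680, 2015.
\bibitem{zhu} S.~Zhu, J.~Zeng, Z.~Kou, Y.~Tong, and Y.~Liu. Predicting block-coordinate performance via cross-curvature. arXiv:2609.33489, 2026.
\end{thebibliography}

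\appendix

\section{Complexity Analysis}\label{app:upper}

We first prove a chaining inequality. It yields a Lipschitz bound for $\Phi$ and an error bound for \textsc{Estimate}, which together control the fixed-point iteration. We make two assumptions.

\begin{assumption}\label{ass:smooth}
The loss is twice differentiable with $\|\nabla^2\calL\|\le L$, and $\|P_i\nabla^2\calL\,P_i\|\le\bar L$ for every $i$.
\end{assumption}

\begin{assumption}\label{ass:hess}
For all $x,x'$, we have $\|\nabla^2\calL(x)-\nabla^2\calL(x')\|\le\rho\|x-x'\|$.
\end{assumption}

If $\nabla\calL(\theta^0)=0$, the block-epoch does not move, so we exclude this case. Define
\[
B^2=\max_{k\le K}\sum_{j\le k}\frac{c_{kj}(\beta_1)^2}{c_{kj}(\beta_2)}.
\]
By the Cauchy--Schwarz inequality, $B\ge1$ and $|\hat m_k|\le B\sqrt{\hat v_k}$ coordinatewise. If $\beta_1^2<\beta_2$, then $B^2\le(1-\beta_2)^{-1}(1-\beta_1^2/\beta_2)^{-1}$ for every $K$.

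\begin{theorem}[Adam's update rule]\label{thm:adam}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:hess}, suppose that $\gamma:=2B\eta\ell(L+2\rho r)\le1/4$. Then Algorithm~\ref{alg} with $T\ge1$ satisfies
\[
\big(\E\|\hat\theta-\theta^1\|^2\big)^{1/2}\le18\gamma\sqrt{2T+1}\;2^{-T}\,\|\theta^1-\theta^0\|.
\]
For a suitable $T$, it is $\varepsilon$-accurate with $\calO\big(1+(\gamma/\varepsilon)^2\log^2(2+\gamma/\varepsilon)\big)$ full gradients.
\end{theorem}

If $\rho r\le L$, then $\gamma\le6Bh\ell$, which gives Theorem~\ref{thm:informal}.

\begin{theorem}[SGD's update rule]\label{thm:sgd}
Let $\calA(g)=-(\eta/K)g$ and $r=\eta\|\nabla\calL(\theta^0)\|$. Under Assumptions~\ref{ass:smooth} and~\ref{ass:hess}, suppose that
\[
\eta\bar L\le1,\qquad \eta\nabla^2\calL(\theta^0)\succeq-\tfrac14I,\qquad 64\,\eta\ell\rho r\le1.
\]
Put $\Gamma=2+h\ell$ and $\nu=1/(4\Gamma^2)$. Starting from $\Delta=0$, repeat $T$ times
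\[
\Delta\gets\text{projection of }(1-\nu)\Delta+\nu\calA(\textnormal{\textsc{Estimate}}(\Delta,s))\text{ onto }\{\|\cdot\|_K\le4r\},
\]
and output $\theta^0+\sum_a\Delta_a$. For $0<\varepsilon\le1$ and suitable $s,T$, this method is $\varepsilon$-accurate for BSGD with $\calO(\Gamma^2\varepsilon^{-2}\log^3(2/\varepsilon))$ full gradients.
\end{theorem}

We measure arrays of block gradients by $\|g\|_\omega^2=\sum_{i,k}\omega_k\|g_{i,k}\|^2$, where $\omega$ is a probability vector on $\{1,\dots,K\}$. The next three lemmas hold for every $\omega$. For a set $C$ of steps, let $\Delta_C$ be the restriction of $\Delta$ to $C$. Different blocks are orthogonal and each has $K$ steps, so
\begin{equation}\label{eq:cs}
\Big\|\sum_{a\in C}\Delta_a\Big\|\le\|\Delta_C\|_K.
\end{equation}

\begin{lemma}[chaining]\label{lem:chain}
Let $F_a\in\R^d$ and $w_a\ge0$ satisfy $F_{1,1}=0$ and $\|F_a-F_b\|^2\le\sum_{b\le a'<a}w_{a'}$ for all $b<a$. Then $\|(P_aF_a)_a\|_\omega\le\ell\,(\sum_aw_a)^{1/2}$.
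\end{lemma}

\begin{proof}
The left halves $I$ of the pairs $(I,J)$ with $i\in J$ partition $\{1,\dots,i-1\}$. Therefore
\[
F_{i,k}=(F_{i,k}-F_{i,1})+\sum_{(I,J):\,i\in J}(F_{\min J,1}-F_{\min I,1}).
\]
This writes $(P_aF_a)_a$ as a sum of $\ell$ arrays, one for the first term and one for each level. The first array has squared norm at most $\sum_aw_a$. In the array of level $p$, a pair $(I,J)$ with $\min J\le D$ contributes
\[
\sum_{i\in J,\ i\le D}\|P_i(F_{\min J,1}-F_{\min I,1})\|^2\le\|F_{\min J,1}-F_{\min I,1}\|^2\le\sum_{i\in I}\sum_kw_{i,k}.
\]
The pairs of one level are disjoint, so this array also has squared norm at most $\sum_aw_a$. The triangle inequality completes the proof.
\end{proof}

\begin{lemma}[stability of the gradients along a path]\label{lem:stable}
For all paths $\Delta$ and $\delta$, the derivative of $\Phi$ satisfies
\[
\|\Phi'(\Delta)\delta\|_\omega\le\ell(L+\rho\|\Delta\|_K)\|\delta\|_K,\qquad
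\|(\Phi'(\Delta)-\Phi'(0))\delta\|_\omega\le2\ell\rho\|\Delta\|_K\|\delta\|_K.
\]
\end{lemma}

\begin{proof}
By continuity we may assume $\Delta,\delta\neq0$. We have $(\Phi'(\Delta)\delta)_a=P_aF_a$ with $F_a=\nabla^2\calL(x_a)S_a\delta$. For $b<a$,
\[
F_a-F_b=\nabla^2\calL(x_a)(S_a\delta-S_b\delta)+\big(\nabla^2\calL(x_a)-\nabla^2\calL(x_b)\big)S_b\delta .
\]
Let $\mu_1$ and $\mu_2$ be the fractions of $\|\delta\|_K^2$ and $\|\Delta\|_K^2$ carried by the steps in $[b,a)$. Put $A_1=L\|\delta\|_K$ and $A_2=\rho\|\Delta\|_K\|\delta\|_K$. By \eqref{eq:cs},
\[
\|F_a-F_b\|^2\le(A_1\sqrt{\mu_1}+A_2\sqrt{\mu_2})^2\le(A_1+A_2)(A_1\mu_1+A_2\mu_2).
\]
The right side is additive over steps, with total $(A_1+A_2)^2$. Lemma~\ref{lem:chain} gives the first bound. For the second, repeat the argument with the matrices $\nabla^2\calL(x_a)-\nabla^2\calL(\theta^0)$, whose norms are at most $\rho\|\Delta\|_K$.
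\end{proof}

\begin{lemma}[bound for the estimation error]\label{lem:estimate}
The procedure $\textnormal{\textsc{Estimate}}(\Delta,s)$ uses at most $(2s+3)2^s$ full gradients. It returns $\Phi(\Delta)+Z+W$, where $\E Z=0$ and
\[
\E\|Z\|_\omega^2\le2^{-s}\ell^2\|\Delta\|_K^2\big(L^2+2s\rho^2\|\Delta\|_K^2\big),\qquad
\|W\|_\omega\le2^{1-s/2}\ell\rho\|\Delta\|_K^2\quad\text{surely}.
\]
\end{lemma}

\begin{proof}
The case $\Delta=0$ is exact. Otherwise, every anchor is the anchor of a cell of generation $s$, so there are at most $2^s$ anchors. Each generation uses at most $2^s$ probes, and each probe uses at most two further gradients. This proves the count. By \eqref{eq:cs} and the definition of the cells,
\begin{equation}\label{eq:diam}
\|x_a-x_C\|\le2^{-j/2}\|\Delta\|_K\quad\text{for every step $a$ in a cell $C$ of generation $j$}.
\end{equation}

\emph{Sampling error.} Consider a probe before the cell signs are applied. For blocks $i'<i$, exactly one pair has $i'\in I$ and $i\in J$, and for $i'\ge i$ there is none. Hence the levels $p\ge1$ contribute $\mathbf 1\{i'<i\}$ to $\E\,\xi_{i,k}\zeta_{i',k'}$. The level $p=0$ contributes $\mathbf 1\{i'=i,\ k'<k\}$. With the cell signs,
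\[
\E\,\xi_a\zeta_b=\mathbf 1\{b<a,\ C(b)=C(a)\}.
\]
Thus $(\xi_aP_aM_Cy)_{a\in C}$ is an unbiased estimate of the term of $C$ in \eqref{eq:taylor}. Since $|\xi_a|\le\ell$, its squared norm is at most $\ell^2\|M_Cy\|^2$.

If $p\ge1$, then $\|y\|\le\|\Delta_C\|_K$ by \eqref{eq:cs}. If $p=0$, then $\|y\|^2=K^2\sum_{i:(i,k_0)\in C}\|\Delta_{i,k_0}\|^2$. It follows that
\[
\E\|y\|^2\le\|\Delta_C\|_K^2,\qquad\text{and}\qquad\|y\|^2\le K\|\Delta_C\|_K^2\quad\text{surely}.
\]
Let $Z$ be the total sampling error when the products $M_Cy$ are exact. The probes are independent, so
\[
\E\|Z\|_\omega^2\le\sum_{j=0}^s2^{j-s}\sum_{C\text{ of generation }j}\ell^2\|M_C\|^2\|\Delta_C\|_K^2 .
\]
We have $\|M_C\|\le L$ for $j=0$. For $j\ge1$, \eqref{eq:diam} applied to the parent gives $\|M_C\|^2\le2^{1-j}\rho^2\|\Delta\|_K^2$. The cells of one generation partition the steps, and the bound on $Z$ follows.

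\emph{Taylor remainder.} Let $C$ have generation $s$, and put $\varrho=2^{-s/2}\|\Delta\|_K$. The map $x\mapsto\nabla\calL(x)-\nabla^2\calL(x_C)x$ is $\rho\varrho$-Lipschitz on the ball of radius $\varrho$ about $x_C$. By \eqref{eq:diam} and \eqref{eq:cs}, for $b<a$ in $C$,
\[
\|R_a-R_b\|^2\le\rho^2\varrho^2\sum_{b\le a'<a}K\|\Delta_{a'}\|^2,\qquad R_{\min C}=0.
\]
Extend $(R_a)_{a\in C}$ by zero before $C$ and by its last value after $C$. Lemma~\ref{lem:chain} gives $\|(P_aR_a)_{a\in C}\|_\omega\le\ell\rho\varrho\|\Delta_C\|_K$. Summing the squares over $C$ bounds the norm of the whole remainder by $2^{-s/2}\ell\rho\|\Delta\|_K^2$.

\emph{Finite differences.} Each use of \eqref{eq:fd} has error at most $\rho\tau\|y\|^2/2$. Hence the estimate for a cell $C$ changes in norm by at most $\ell\rho\tau K\|\Delta_C\|_K^2$. The sum over all cells is at most $\ell\rho\tau K(s+1)\|\Delta\|_K^2=2^{-s/2}\ell\rho\|\Delta\|_K^2$. The last two errors together form $W$.
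\end{proof}

\begin{lemma}[stability of Adam's update rule]\label{lem:adam}
Let $\omega_j=\frac1{2K}\sum_{k=j}^K(c_{kj}(\beta_1)+c_{kj}(\beta_2))$. Then $\omega$ is a probability vector, and the rule \eqref{eq:adam} satisfies $\|\calA(g)-\calA(g')\|_K\le2B\eta\|g-g'\|_\omega$.
\end{lemma}

\begin{proof}
The first claim follows from $\sum_{j\le k}c_{kj}(\beta)=1$. Fix a block. Since $|\hat m'_k|\le B\sqrt{\hat v'_k}$, we have coordinatewise
\[
\bigg|\frac{\hat m_k}{\sqrt{\hat v_k}+\lambda}-\frac{\hat m'_k}{\sqrt{\hat v'_k}+\lambda}\bigg|
\le\frac{|\hat m_k-\hat m'_k|+B\big|\sqrt{\hat v_k}-\sqrt{\hat v'_k}\big|}{\lambda}.
\]
Jensen's inequality gives $\|\hat m_k-\hat m'_k\|^2\le\sum_jc_{kj}(\beta_1)\|g_j-g'_j\|^2$. The reverse triangle inequality gives the same bound, with $\beta_2$, for $\|\sqrt{\hat v_k}-\sqrt{\hat v'_k}\|^2$. Summing over steps and blocks,
\[
\|\calA(g)-\calA(g')\|_K^2\le K\frac{\alpha^2}{\lambda^2}(1+B^2)\cdot2K\|g-g'\|_\omega^2\le4B^2\eta^2\|g-g'\|_\omega^2.\qedhere
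\]
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:adam}]
Let $\Psi=\calA\circ\Phi$. By Lemmas~\ref{lem:stable} and~\ref{lem:adam}, $\Psi$ is $\gamma$-Lipschitz on the ball of radius $2r$. In the path $\Psi(0)$, the $K$ steps of each block are equal, and $\|\Psi(0)\|_K=\|\sum_a\Psi(0)_a\|=r$. Hence $\Psi$ is a contraction of this ball into itself, and its unique fixed point $\Delta^*$ lies in the ball. From $\|\Delta^*-\Psi(0)\|_K\le\gamma\|\Delta^*\|_K$ and \eqref{eq:cs}, we obtain
\[
\|\Delta^*\|_K\le4r/3,\qquad\|\theta^1-\theta^0\|\ge r-r/3=2r/3.
\]

On the ball, Lemma~\ref{lem:estimate} bounds the root mean square error of \textsc{Estimate} by
\[
2^{-s/2}\ell\cdot2r\,\big(L+(\sqrt{2s}+2)\,2\rho r\big)\le6r\sqrt{s+1}\;2^{-s/2}\,\ell(L+2\rho r).
\]
Let $e_t=(\E\|\Delta-\Delta^*\|_K^2)^{1/2}$ after round $t$. The projection does not increase the distance to $\Delta^*$, so
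\[
e_t\le\gamma e_{t-1}+6\gamma r\sqrt{2t+1}\;2^{-t},\qquad e_0\le4r/3.
\]
Since $\gamma\le1/4$, induction gives $e_t\le12\gamma r\sqrt{2t+1}\,2^{-t}$ for $t\ge1$. The error bound follows from \eqref{eq:cs} and $r\le\frac32\|\theta^1-\theta^0\|$.

Take the least $T\ge1$ with $18\gamma\sqrt{2T+1}\,2^{-T}\le\varepsilon/2$. By Markov's inequality, the failure probability is at most $1/4$. The number of gradients is $\calO(T4^T)$. If $T\ge2$, minimality gives $4^T=\calO(T\gamma^2/\varepsilon^2)$, and hence $T=\calO(\log(2+\gamma/\varepsilon))$. This proves the count.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Take $\omega$ uniform, so that $\|\calA(g)\|_K=\eta\|g\|_\omega$. Let $\mathcal F(\Delta)=\Delta-\calA(\Phi(\Delta))$. By Lemma~\ref{lem:stable}, $\mathcal F$ is $\Gamma$-Lipschitz on the ball of radius $4r$. Put $H=\nabla^2\calL(\theta^0)$. For a path $\delta$ with $y=\sum_a\delta_a$, the symmetry of $H$ gives
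\[
\ip{\delta}{\mathcal F'(0)\delta}_K=\|\delta\|_K^2+\eta\sum_a\ip{\delta_a}{HS_a\delta}
=\|\delta\|_K^2+\frac\eta2\ip{y}{Hy}-\frac\eta2\sum_a\ip{\delta_a}{H\delta_a}\ge\frac38\|\delta\|_K^2 .
\]
By Lemma~\ref{lem:stable}, $\|\mathcal F'(\Delta)-\mathcal F'(0)\|\le8\eta\ell\rho r\le1/8$ on the ball, so $\mathcal F$ is $\frac14$-strongly monotone there. Since $\|\mathcal F(0)\|_K=r$, we have $\ip{\mathcal F(\Delta)}{\Delta}_K\ge0$ on the boundary. By Brouwer's theorem, $\mathcal F$ has a zero in the ball, and this zero is $\Delta^*$.

Write $\delta=\Delta-\Delta^*$ and $\kappa=(s+1)2^{-s}$, and assume $\kappa\le1/16$. The error after one iteration, before the projection, is $\delta-\nu\mathcal F(\Delta)+\nu\calA(Z)+\nu\calA(W)$. Strong monotonicity and Lemma~\ref{lem:estimate} give
\[
\|\delta-\nu\mathcal F(\Delta)\|_K^2\le\Big(1-\frac\nu4\Big)\|\delta\|_K^2,\quad
\E\|\calA(Z)\|_K^2\le\kappa\Gamma^2\|\Delta\|_K^2,\quad
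\|\calA(W)\|_K^2\le\frac{\kappa}{64}\|\Delta\|_K^2.
\]
Separate the last term by Young's inequality with weights $1+\nu/8$ and $1+8/\nu$, and use $\E Z=0$. Conditionally on $\Delta$, the new error $\delta^+$ satisfies
\[
\E\|\delta^+\|_K^2\le\Big(1-\frac\nu8\Big)\|\delta\|_K^2+\frac{\nu\kappa}2\|\Delta\|_K^2
\le\Big(1-\frac\nu{16}\Big)\|\delta\|_K^2+\nu\kappa\|\Delta^*\|_K^2 .
\]
After $T$ iterations, the mean squared error is at most $(\exp(-\nu T/16)+16\kappa)\|\Delta^*\|_K^2$.

It remains to compare $\|\Delta^*\|_K$ with $\|\theta^1-\theta^0\|$. They are equal if $K=1$. If $K\ge2$, then $\eta\bar L\le1$ gives $\|\Delta^*_{i,k+1}-\Delta^*_{i,k}\|\le\|\Delta^*_{i,k}\|/K$. Unless they all vanish, the steps of one visit therefore have norms within a factor $\exp(1)$ of each other. Each makes an angle of at most $(K-1)\arcsin(1/K)\le1$ with the first. Hence
\[
\|\Delta^*\|_K\le\frac{\exp(1)}{\cos1}\|\theta^1-\theta^0\|\le6\|\theta^1-\theta^0\|.
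\]
We can thus make the mean squared relative error at most $\varepsilon^2/4$ with $T=\calO(\Gamma^2\log(2/\varepsilon))$ and $2^s=\calO(\varepsilon^{-2}\log(2/\varepsilon))$. Markov's inequality and the count in Lemma~\ref{lem:estimate} finish the proof.
\end{proof}

\section{Lower Bound Analysis}\label{app:lower}

All proofs except that of Theorem~\ref{thm:ablation}(a) use one architecture. Let $n=\lfloor D/4\rfloor\ge8$ and $\theta^0=0$. The first $2n$ modules append their parameters to the activation. Each of the next $2n$ modules passes these parameters on and adds a term $f_j(\theta_1,\dots,\theta_{2n})$ to a running scalar. Any remaining modules pass the activation on, and the last module outputs only the scalar. A known term $f_0$ is also added, so
\[
\calL=f_0+f_1+\dots+f_{2n}.
\]
A unit pass reveals at most the value and the gradient of one $f_j$ at one point, which we call a \emph{query to $f_j$}. Only the first $2n$ blocks move. We number them in the order of their visits.

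We first remove Adam's denominator. Call the step $-\hat m_k/K$ the \emph{linear rule}.

\begin{lemma}[reduction to the linear rule]\label{lem:reduce}
Consider a family of such networks of fixed dimensions, with $h$-smooth losses and uniformly bounded $\nabla\calL(0)$. Suppose that the linear rule gives $\|\theta^1\|\le R$ on the family. Suppose also that, for some $0<e\le R$, every simulator for the linear rule with $N$ passes has error above $e$ with probability above $1/3$ on some member. Then no simulator with $N$ passes is $e/(4R)$-accurate for $\BAdam$ on a suitably rescaled family, whose losses are $L$-smooth. The same implication holds within the class of deterministic simulators.
\end{lemma}

\begin{proof}
Replace each $f_j$ by $(\tau^2/\eta)f_j(\cdot/\tau)$ with $\tau>0$. The smoothness constant becomes $h/\eta=L$. In the variable $\theta/\tau$, and in terms of the original gradients, a step of $\BAdam$ is
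\[
-\frac1K\cdot\frac{\hat m_k}{1+\tau\sqrt{\hat v_k}/(\alpha K)}.
\]
By induction over the $KD$ steps, its end point converges to that of the linear rule as $\tau\to0$, uniformly on the family. Choose $\tau$ so that the two are within $e/2$. An output with relative error at most $e/(4R)$ for $\BAdam$ is then within $\frac e{4R}(R+\frac e2)+\frac e2\le e$ of the end point of the linear rule.
\end{proof}

For BSGD, the same rescaling gives exactly the linear rule with $\beta_1=0$.

\textbf{Quadratic instances.} Let the moving blocks be scalars, named $x_1,y_1,\dots,x_n,y_n$ in the order of their visits. With $b=(1,\dots,1)/\sqrt n$, put
\[
f_0=-\ip bx+\frac h4(\|x\|^2+\|y\|^2),\qquad f_j=\ip y{G_jx},\qquad G=\sum_jG_j.
\]
If $\|G\|\le h/2$, the loss is convex and $h$-smooth. Each block has curvature $h/2$. During a visit of the linear rule, the gradients are therefore $g_k=\mu_kg_1$, where $\mu_1=1$ and $\mu_{k+1}=\mu_k-\frac h{2K}\sum_{j\le k}c_{kj}(\beta_1)\mu_j$. By induction, $\mu_k\in[1/2,1]$. The visit thus moves the block by $-qg_1$ for a fixed number $q\in[1/2,1]$.

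Let $A$ be the lower triangular part of $G$, including the diagonal, and let $U=G-A$. The end point $(x,y)$ satisfies
\begin{equation}\label{eq:sweep}
x=q(b-U^\top y),\qquad y=-qAx.
\end{equation}
These equations give $\|x\|^2+\|y\|^2=q\ip bx-q\ip y{Gx}$. Hence $\|\theta^1\|\le4/3$ whenever $\|G\|\le h/2$.

The next lemma shows that a few queries cannot cover all the prefixes of a vector. We write $e_i$ for the standard basis vectors.

\begin{lemma}[prefixes are far from a small subspace]\label{lem:prefix}
Let $v\in\R^n$ and $p_i=\sum_{i'\le i}v_{i'}e_{i'}$. Let $S\subseteq\{1,\dots,n\}$ satisfy $|S|\ge n/2$ and $|v_i|\ge1/(4\sqrt n)$ for $i\in S$. If $m$ is an integer with $1\le m\le n/8$ and $V$ is a subspace of dimension at most $m$, then
\[
\sum_{i\in S}\dist(p_i,V)^2\ge2^{-13}n/m .
\]
\end{lemma}

\begin{proof}
List $S$ as $i_1<i_2<\cdots$, and put $t=\lfloor|S|/(4m)\rfloor\ge n/(16m)$. For each $o=1,\dots,t$, consider the $2m$ differences
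\[
p_{i_{o+(2l+1)t}}-p_{i_{o+2lt}},\qquad l=0,\dots,2m-1.
\]
They have disjoint supports and squared norms at least $t/(16n)$. The squared distances of $2m$ orthonormal vectors to $V$ sum to at least $m$. Hence those of the differences sum to at least $mt/(16n)$. Over all $o$, each $p_i$ is used at most once, and $\dist(p-p',V)^2\le2\dist(p,V)^2+2\dist(p',V)^2$. The sum in the lemma is therefore at least $mt^2/(32n)\ge2^{-13}n/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the $G_j$ have independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma^2=c_0^2h^2/(2n^2)$ and $c_0=10^{-3}$. The entries of $G$ have variance $c_0^2h^2/n$. A standard Gaussian $n\times n$ matrix has expected norm at most $2\sqrt n$, so $\E\|G\|\le2c_0h$. Since $A=\E[G\mid A]$ and $U=\E[G\mid U]$, Jensen's inequality gives the same bound for $A$ and $U$. The event
\[
\mathcal E=\{\|A\|+\|U\|\le h/20\}
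\]
therefore has probability at least $0.92$. On $\mathcal E$, the loss is convex and $h$-smooth, and \eqref{eq:sweep} gives $\|x-qb\|\le\|x\|/400\le1/300$.

Consider a simulator for the linear rule, stopped after $N$ passes. Let $m=\max\{1,\lceil N/n\rceil\}$ and suppose that $m\le n/8$. Put
\[
\mathcal V=2^{-15}c_0^2h^2/m,\qquad e=\sqrt{\mathcal V}/16<1/20 .
\]
If $\mathcal E$ holds and the output $(\hat x,\hat y)$ has error at most $e$, then \eqref{eq:sweep} implies
\begin{equation}\label{eq:success}
\|\hat x-qb\|\le1/8,\qquad\|\hat y+qA\hat x\|\le2e.
\end{equation}
We show that \eqref{eq:success} has probability at most $1/2$.

Condition on the simulator's random choices and on all answers. This fixes $(\hat x,\hat y)$, and we may assume that the first inequality in \eqref{eq:success} holds. Let $V_j$ and $W_j$ be the spans of the $x$-parts and the $y$-parts of the queries to $f_j$. Each answer is a linear function of the Gaussian entries, chosen on the basis of earlier answers. By induction over the queries, the $G_j$ are conditionally independent Gaussian matrices. The centered part of $G_j$ has the law of $\Pi_{W_j^\perp}G'_j\Pi_{V_j^\perp}$, where $G'_j$ is a fresh copy of $G_j$ and $\Pi$ denotes orthogonal projection.

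Let $p_i$ be the prefixes of $\hat x$, so that $(A\hat x)_i=\ip{e_i}{Gp_i}$. The trace of the conditional covariance of $A\hat x$ equals
\begin{equation}\label{eq:variance}
\sigma^2\sum_{j=1}^{2n}\sum_{i=1}^n\dist(e_i,W_j)^2\dist(p_i,V_j)^2.
\end{equation}
At least $n$ of the functions $f_j$ receive at most $m$ queries. For each of them, at most $2m\le n/4$ indices have $\dist(e_i,W_j)^2<1/2$. Also, at most $n/4$ indices have $|\hat x_i|<1/(4\sqrt n)$. Applying Lemma~\ref{lem:prefix} to the remaining indices shows that \eqref{eq:variance} is at least $\sigma^2\cdot n\cdot2^{-14}n/m=\mathcal V$.

A Gaussian vector $X$ with any mean and covariance eigenvalues $\lambda_i$ satisfies, for $t>0$,
\[
\E\exp(-t\|X\|^2)\le\prod_i(1+2t\lambda_i)^{-1/2}\le\Big(2t\sum_i\lambda_i\Big)^{-1/2}.
\]
Markov's inequality with $t=u^{-2}$ gives $\Pr(\|X\|\le u)\le2u(\sum_i\lambda_i)^{-1/2}$. For $X=\hat y+qA\hat x$ we have $\sum_i\lambda_i\ge\mathcal V/4$. Hence \eqref{eq:success} has probability at most $8e/\sqrt{\mathcal V}=1/2$.

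With probability at least $0.42$, the event $\mathcal E$ holds and the error exceeds $e$. Some instance in $\mathcal E$ thus has failure probability above $1/3$. By Lemma~\ref{lem:reduce}, an $\varepsilon$-accurate simulator must have $m>\min\{n/8,c_1h^2/\varepsilon^2\}$ for an absolute constant $c_1>0$. For $\varepsilon\le\sqrt{c_1}\,h$, this forces $m\ge2$. Then $N\ge n(m-1)\ge nm/2$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ablation}(a)]
Here the blocks are numbered by depth. Take scalar modules $\varphi_i(z,\theta_i)=z+\theta_i$ with $z_0=0$. Every block gradient equals $1$. Fix a module $j$, and record its input $(z_{j-1},\theta_j)$ just before each of the $Kj$ steps on the blocks $1,\dots,j$. Each such step strictly decreases $z_{j-1}+\theta_j$, so these points are distinct. Suppose that the simulator makes fewer than $\sum_jKj=KD(D+1)/2$ unit-backward-passes on this network. Then there are a module $j$ and a step $(i,k)$ with $i\le j$ such that no backward pass through module $j$ is made at the recorded point $p$.

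Choose a smooth, compactly supported function $\vartheta$ with $\vartheta(p)=0$ and $\nabla\vartheta(p)=(1,1)$. Let its support avoid all other points at which module $j$ is queried by the simulator or evaluated during the block-epoch. Replace $\varphi_j$ by $\varphi_j+t\vartheta$. The simulator receives the same answers and gives the same output. For small $|t|$, the new loss is $L$-smooth with $\rho$-Lipschitz Hessian. The gradient at step $(i,k)$ becomes $1+t$. All other block gradients remain $1$, because the later inputs of module $j$ stay close to their old values and hence outside the support of $\vartheta$.

For BSGD, this changes $\theta_i^1$ whenever $t\ne0$. For $\BAdam$, block $i$ moves by $-\alpha F(1+t)$. Here $F(g)=\sum_{k'}\hat m_{k'}/(\sqrt{\hat v_{k'}}+\lambda)$ is computed with $g_k=g$ and all other gradients equal to $1$. If $k\ge2$, then $F$ is analytic on $\R$ and $F(1)>F(-1)$. If $k=1$, the first summand equals $g/(g+\lambda)$ for $g>0$, and the others are analytic on $\R$. The restriction of $F$ to $g>0$ then continues analytically to an unbounded function on $(-\lambda,\infty)$. In both cases, $F$ is not constant near $1$. Some arbitrarily small $t$ therefore changes $\theta^1$, and the simulator is wrong on one of the two networks.
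\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ablation}(b)]
Run a deterministic simulator for the linear rule on the quadratic instance with all $G_j=0$. The end point of this instance is $(qb,0)$. If the simulator makes fewer than $n^2/2$ passes, some $f_j$ receives fewer than $n/4$ queries. Let $\Pi$ project onto the orthogonal complement in $\R^n$ of all $x$-parts and $y$-parts of these queries, so that $\operatorname{tr}\Pi\ge n/2$. Replacing this $G_j$ by $(h/2)\Pi$ changes no answer.

Let $(x,y)$ be the new end point. We claim that its distance from $(qb,0)$ is at least $h/100$. This is clear if $\|x-qb\|>q/4$. Otherwise $\|x\|\le5q/4$. Since $0\le\Pi_{ii}\le1$, we also have
\[
\sum_i\Pi_{ii}x_i^2\ge\Big(\frac q{\sqrt2}-\frac q4\Big)^2\ge\frac{q^2}5 .
\]
The matrix $G$ is symmetric and positive semidefinite, so \eqref{eq:sweep} gives
\[
\|x\|\|y\|\ge q\ip x{Ax}=\frac q2\Big(\ip x{Gx}+\sum_iG_{ii}x_i^2\Big)\ge\frac{q^3h}{20}.
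\]
Hence $\|y\|\ge q^2h/25\ge h/100$, as claimed. The common output has error at least $h/200$ on one of the two instances. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ablation}(c)]
Put $m=2n$, and let the moving blocks be $(x_i,y_i)\in\R^2$ for $i=1,\dots,m$. Fix smooth functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ such that
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item $\chi_1=1$ on $[0.3,0.7]$, and its support lies in $[0.25,0.75]$;
\item $\chi_2=1$ on $[0.2,0.8]$, and its support lies in $[0.1,0.9]$;
\item $\chi_3(0)=1$, and $\chi_3=0$ on $[1/2,\infty)$.
\end{itemize}
Define
\[
\psi_i=\chi_3(u_i)\,\chi_1(x_i)\sin y_i,\qquad u_i=\sum_{i'\ne i}\chi_2(x_{i'})^2 .
\]
The $\psi_i$ have pairwise disjoint supports. The Hessian of $u_i$ is diagonal and bounded, and $\|\nabla u_i\|^2\le4\|\chi_2'\|_\infty^2u_i$. Since $u_i\le1/2$ on the support of $\psi_i$, there is an absolute constant $\kappa\in(0,1]$ with $\kappa\|\nabla\psi_i\|\le1/30$ and $\kappa\|\nabla^2\psi_i\|\le1$ everywhere.

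Let $f_0=-\sum_ix_i$. Independently for each $i$, draw a uniform sign $\sigma_i$ and a uniform index $j(i)\in\{1,\dots,m\}$. Put $f_j=\kappa h\sum_{i:\,j(i)=j}\sigma_i\psi_i$. By disjointness of the supports, the loss is $h$-smooth.

\emph{The end point determines every sign.} Under the linear rule, after $k$ steps on block $i$ we have $|x_i-k/K|\le1/30$ and $|y_i|\le1/30$. During the visit to block $i$, every other $x_{i'}$ is therefore $0$ or greater than $0.9$, so $u_i=0$. The gradient in $y_i$ is then $\kappa h\sigma_i\chi_1(x_i)\cos y_i$, which never has the sign opposite to $\sigma_i$. The $k$-th gradient enters the displacement of the visit with weight
\[
\frac1K\sum_{k'=k}^Kc_{k'k}(\beta_1)\ge\frac1K\cdot\frac{\sum_{l=0}^{K-k}\beta_1^l}{\sum_{l=0}^{K-1}\beta_1^l}\ge\frac{K-k+1}{K^2}.
\]
At least $(K-1)/3\ge K/6$ indices $k$ satisfy $1/3\le(k-1)/K\le2/3$. For each of them, $\chi_1(x_i)=1$ and the weight is at least $1/(3K)$. The end point thus satisfies $-\sigma_iy_i\ge\kappa h/20$ for all $i$, and $\|\theta^1\|\le2\sqrt m$.

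\emph{Few passes reveal few signs.} A query to $f_j$ \emph{tests} term $i$ if its point lies in the support of $\psi_i$. It \emph{finds} the term if, in addition, $j=j(i)$. Each query tests at most one term. If there are at most $m^2/400$ queries, then at most $m/20$ terms are tested more than $m/20$ times.

Fix $i$, the simulator's random choices, and all the other terms. Until term $i$ is found, the run coincides with the run in which that term is absent. Hence it is found within its first $m/20$ tests with probability at most $1/20$. The expected number of terms found is therefore at most $m/10$. With probability at least $4/5$, at least $m/2$ terms are never found.

Given the simulator's random choices, the indices $j(i)$, and the signs of the terms found, the other signs are independent and uniform, while the output is fixed. With conditional probability at least $1/2$, at least half of these signs satisfy $\sigma_i\hat y_i\ge0$. So, with probability at least $2/5$, the error is at least
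\[
\frac{\kappa h}{20}\sqrt{\frac m4}=\frac{\kappa h\sqrt m}{40}.
\]
Lemma~\ref{lem:reduce} with $R=2\sqrt m$ and $e=\kappa h\sqrt m/50$ completes the proof.
\end{proof}

\end{document}
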